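\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\val}{\mathrm{val}\,}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\mov}{\mathsf{mov}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{The Cost of Precision for the Quantitative $\mu$-Calculus\\
on Linear Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Kaiser showed that the value of a quantitative $\mu$-calculus
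formula on an initialised linear hybrid system can be approximated within
$1/n$ for every $n$. We ask how fast the cost must grow with $n$ when the
formula and the system, with $M$ variables, are fixed. For one alternation-free
formula and every large $M$, we construct a timed automaton with $M$ clocks on
which every deterministic random-access algorithm needs more than
$n^{M/2-O(1)}$ steps, for all large $n$. No complexity assumption is used. The
exponent is optimal up to the additive constant in the following sense: an
irrational value of an alternation-free formula can be approximated in time
$n^{(M+1)/2+o(1)}$ for infinitely many $n$, and for all $n$ if its
irrationality exponent is~$2$. For numbers of irrationality exponent $2$, the
least number of variables needed to define them by an alternation-free formula
is, up to an additive constant, twice the exponent of their approximation time.
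\end{abstract}

\section{Introduction}

A quantitative model checker answers a question about a hybrid system with a
number, such as the largest value that a variable reaches or the largest safety
margin that a controller can maintain. When this number is only approximated,
the user chooses the precision, and it matters what each further digit costs.

Fischer and Kaiser \cite{FK12} proved that the quantitative $\mu$-calculus of
\cite{FGK10} can be evaluated within $1/n$ on initialised linear hybrid
systems. They obtained an \textsc{8Exptime} bound and asked for the true
complexity. Their algorithm rescales time by a multiple of $n$ and records the
integer part of each of the $M$ variables, which gives a game with about $n^M$
positions. Similar grids are used to approximate weighted timed games
\cite{BJM15,BMR18}; see \cite{VO26} for recent progress on that problem.

The lower bounds that we know of for timed games, such as
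\textsc{Exptime}-hardness with two clocks \cite{JT07}, let the instance grow.
So do the unconditional bounds for pebble games \cite{AIK84,Ber13}. Such bounds
leave open the possibility that the value of each single system has a
description, say as a root of a polynomial, from which further digits are
cheap. This is the situation for absorbing stochastic games with rational data,
whose values are exactly the real algebraic numbers \cite{AC26}.

We show that the cost of precision cannot be paid once and for all. For every
large $M$ there is a single timed automaton with $M$ clocks such that every
deterministic algorithm, even one written for this automaton alone, needs
$n^{M/2-O(1)}$ steps to approximate a fixed formula on it. The bound is
unconditional, applies to random-access machines, and holds for all large $n$.

One might expect the exponent $M$, which is the dimension of the grid. But
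comparing the value with $p/q$ only needs a grid of mesh about $1/q$, and
fractions with denominators up to $q$ are typically $1/q^2$ apart. For
alternation-free formulae with an irrational value, this gives a matching upper
bound at infinitely many precisions. It gives one at all precisions when the
value has irrationality exponent $2$, as the values of our automata do. For
formulae with alternation, a factor of two in the exponent remains open.

To prove the lower bound, we turn a program that approximates a number $\theta$
into a timed game with value $\theta$. In this game the maximising player can
be forced to take steps of length at least $\theta$. Such steps can measure
intervals, measured intervals can serve as counters, and the counters run the
program. The program yields more digits of $\theta$, which makes the next
measurement finer. To reach the exponent $M/2$, all but a constant number of
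clocks must store as much information as the current precision allows, and the
simulation of the program must waste almost none of it.

Several ingredients come from earlier work. Miller \cite{Mil00} simulated
counters with an irrational constant in the guards; here all guards are
rational and the irrational number has to be produced by the game. Challenges
by the opponent are familiar from weighted timed games \cite{BBR05}, and the
induction on scales resembles self-simulating tilings \cite{DRS12}. Our
simulation of programs combines alternation \cite{CKS81} with an idea of Heath,
Kolesnikov and Ostrovsky \cite{HKO23} and Heath \cite{Hea23}: circuits with
cycles can implement random access at polylogarithmic cost. We prove the
uniform version that we need.

\textbf{Organisation.}
Section~\ref{sec-def} fixes the notation and states the results, and
Section~\ref{sec-upper} proves the upper bound. Section~\ref{sec-reg}
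introduces register games and translates them into timed automata.
Section~\ref{sec-count} simulates programs by games with few counters. In
Section~\ref{sec-value}, we use these to build a register game with a
prescribed value, and Section~\ref{sec-hard} supplies numbers that are hard to
approximate. The lower bound thus passes through the following objects.
\[ \text{hard number}\leadsto\text{program}\leadsto\text{counter game}
   \leadsto\text{register game}\leadsto\text{timed automaton}. \]

\section{Systems, Formulae and Approximation}\label{sec-def}

We use the systems and the logic of \cite{FK12}. All rates, finite interval
endpoints and finite predicate values are rational.

\begin{defi}
A \emph{linear hybrid system} $\K$ with variables $y_1,\dots,y_M$, $M\ge1$, is
a finite graph of locations. A location $v$ assigns a rate $\delta_i(v)$ to
each variable and a value in $\mathbb{Q}\cup\{\pm\infty\}$ to each predicate.
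An edge carries finitely many labels $(I,\overline C,R)$, where $I$ is an
interval of delays, $\overline C$ a product of $M$ intervals, and $R$ a set of
variables. In a state $(v,\overline y)$ with $\overline y\in\overline C$, the
edge can be taken with any delay $t\in I$. The variables in $R$ then become
$0$, and every other $y_i$ grows by $\delta_i(v)t$.

The system is \emph{initialised} if a variable is reset whenever its rate
changes. If all rates are $1$, it is a \emph{timed automaton} and its variables
are \emph{clocks}.
\end{defi}

Formulae are built from predicates, the variables $y_i$ and fixed-point
variables. The connectives $\neg,\land,\lor$ denote change of sign, minimum and
maximum. The modalities $\Diamond$ and $\Box$ take the supremum and the infimum
over successor states, and $\mu$ and $\nu$ are the least and greatest fixed
points. A formula is \emph{alternation-free} if, in negation normal form, no
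$\mu$-subformula has a free variable bound by $\nu$, and vice versa. We write
$\sem{\phi}^\K$ for the value at a given initial location with all variables
equal to $0$.

By \cite[Section 3.1]{FK12}, $\sem{\phi}^\K$ is the value of the usual
model-checking game of $\phi$ on the state graph of $\K$. Player~0 (she)
maximises and Player~1 (he) minimises. A play that ends in a literal pays the
value of that literal. Any other play pays $\infty$ if Player~0 wins it under
the classical rules, and $-\infty$ otherwise.

\begin{exa}\label{ex-formula}
All our constructions use the alternation-free formula
\[ \phi_*=\nu X.\big((P_0\land\Diamond X)\lor(P_1\land\Box X)\lor(P_2\land y_1)\big). \]
Suppose that in each location one of $P_0,P_1,P_2$ is $\infty$ and the other
two are $-\infty$. Then $\phi_*$ gives the value of the following game.
Player~0 moves in $P_0$-locations and Player~1 in $P_1$-locations, and a player
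who cannot move loses. A $P_2$-location ends the play with payoff $y_1$.
Infinite plays pay $\infty$.
\end{exa}

Our algorithms are deterministic random-access machines with the usual
arithmetic instructions. On input $n$ they use words of $O(\log n)$ bits, where
the constant may depend on the program.

\begin{defi}
An \emph{approximator} for $\theta\in\mathbb{R}$ is an algorithm that maps each
integer $n\ge1$ to a fraction $r$ with $|\theta-r|<1/n$. The \emph{time
exponent} $\tau(\theta)\in[0,\infty]$ is the infimum of all $a$ such that some
approximator for $\theta$ runs in time $O(n^a)$. For irrational $\theta$, the
\emph{irrationality exponent} $\omega(\theta)\in[2,\infty]$ is the infimum of
all $a$ such that $|\theta-p/q|\ge q^{-a}$ for all $p$ and all large $q$.
\end{defi}

Almost all reals have irrationality exponent $2$. So do the numbers whose
continued fraction has bounded partial quotients. We use the basic properties
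of continued fractions and Farey sequences \cite{HW} freely. Our main result is
the following.

\begin{thm}\label{thm-lower}
There is an absolute constant $c$ such that for every $M\ge c$ there is a timed
automaton $\K_M$ with $M$ clocks and the following properties. The value
$\sem{\phi_*}^{\K_M}$ lies in $(0,1)$ and has irrationality exponent $2$. Every
approximator for it takes more than $n^{(M-c)/2}$ steps on all but finitely
many inputs $n$.
\end{thm}

The factor $\frac12$ cannot be increased for any alternation-free formula.
Rational values have trivial approximators, so only irrational ones need to be
considered.

\begin{thm}\label{thm-upper}
Let $\K$ be an initialised linear hybrid system with $M$ variables, let $\phi$
be alternation-free, and let $\theta=\sem{\phi}^\K$ be finite and irrational.
From $\K$ and $\phi$ one can construct an approximator for $\theta$ that runs
in time $O(n^{(M+1)/2}\log n)$ for infinitely many $n$, and in time
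$n^{(1-1/\omega(\theta))(M+1)+o(1)}$ for all $n$. For $\omega(\theta)=2$, the
latter bound is $n^{(M+1)/2+o(1)}$.
\end{thm}

We derive the lower bound from a statement about individual numbers. It says
that two variables correspond to one factor $n$ of running time.

\begin{thm}\label{thm-vars}
There is an absolute constant $c_0$ such that the following holds for every
irrational $\theta$ with $\omega(\theta)=2$.
\begin{enumerate}
\item If $\tau(\theta)<\infty$, then $\theta$ is the value of $\phi_*$ or
$\neg\phi_*$ on a timed automaton with at most $2\tau(\theta)+c_0$ clocks.
\item If $\theta=\sem{\phi}^\K$ for an initialised system with $M$ variables,
then $M\ge\tau(\theta)-\frac12$. If $\phi$ is alternation-free, then
$M\ge2\tau(\theta)-1$.
\end{enumerate}
\end{thm}

In what follows, a \emph{bounded} number of registers or counters always means
a number bounded by an absolute constant.

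\section{Approximation by Farey Fractions}\label{sec-upper}

In this section, we combine the region construction \cite{AD94} with a search
among fractions of small denominator (cf.\ \cite{Pap79}). To \emph{compare}
$\theta$ with $r$ means to output a true one of the statements $\theta\ge r$
and $\theta\le r$. In case of equality, either answer is allowed.

\begin{lem}\label{lem-compare}
Fix an initialised system $\K$ with $M$ variables, a formula $\phi$ and a
bounded interval $J$. Then $\sem{\phi}^\K$ can be compared with $p/q\in J$ in
time $q^{2M+1+o(1)}$, and in time $O(q^{M+1})$ if $\phi$ is alternation-free.
\end{lem}

\begin{proof}
Put $\phi$ in negation normal form and read it as a classical formula, in which
a literal is true when its value is at least $r=p/q$. If this formula holds, a
winning strategy of Player~0 in the classical model-checking game guarantees a
payoff of at least $r$. If it fails, a winning strategy of Player~1 guarantees
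a payoff below $r$. So it suffices to evaluate the classical formula.

Let $t_i$ be the time since the last reset of $y_i$, or since the start. As
$\K$ is initialised, $y_i=\delta_i(v)t_i$ in every reachable state. Guards and
literals therefore become bounds on the clocks $t_i$. These bounds and the
finite endpoints of the delay intervals have size $O(1)$ and are multiples of
$1/(Cq)$, where $C$ depends only on $\K$. A delay interval is a guard on an
extra clock that is $0$ in every state. Hence region equivalence of granularity
$1/(Cq)$ is a bisimulation that respects the literals. Its quotient has
$O(q^M)$ vertices with $O(q)$ successors each, and can be built in time
$O(q^{M+1})$.

A fixed alternation-free formula can be evaluated in linear time \cite{CS93}. A
parity game with $V$ vertices, $E$ edges and a fixed number of priorities can
be solved in time $E\cdot V^{1+o(1)}$ \cite{JL17}. This gives the two bounds.
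\end{proof}

\begin{lem}\label{lem-farey}
Let $\theta$ be irrational and $a\ge2$. Suppose that $\theta$ can be compared
with $p/q\in[\lfloor\theta\rfloor,\lceil\theta\rceil]$ in time $O(q^a)$. Then
$\theta$ has an approximator that runs in time $O(n^{a/2}\log n)$ for
infinitely many $n$, and in time $n^{(1-1/\omega(\theta))a+o(1)}$ for all $n$.
\end{lem}

\begin{proof}
For $Q=2,4,8,\dots$, sort the $O(Q^2)$ reduced fractions in
$[\lfloor\theta\rfloor,\lceil\theta\rceil]$ with denominator at most $Q$. Find
the two neighbours that enclose $\theta$ by binary search. If their distance is
below $1/n$, output one of them. The total time is $O(Q^a\log Q)$ for the last
value of $Q$.

The denominators $q\le q'$ of the neighbours satisfy $q+q'>Q$, and the distance
is $1/(qq')\le1/Q$. Thus the search stops with $Q\le2n$, which covers
$\omega(\theta)=\infty$. For finite $\omega>\omega(\theta)$, there is
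$\gamma>0$ with $\gamma q^{-\omega}\le1/(qq')$. Since $q'>Q/2$, we get
$q=\Omega(Q^{1/(\omega-1)})$ and $qq'=\Omega(Q^{\omega/(\omega-1)})$. So the
search stops with $Q=O(n^{1-1/\omega})$.

Finally, let $p_i/q_i$ be the convergents of $\theta$. For $i\ge1$, the number
$\theta$ lies between $p_i/q_i$ and $(p_i+p_{i-1})/(q_i+q_{i-1})$, which are
less than $1/q_i^2$ apart. For $n=q_i^2$, the search therefore stops with
$Q\le4\sqrt n$.
\end{proof}

\begin{exa}
Among the fractions with denominator at most $1024$, the neighbours of
$(\sqrt5-1)/2$ are $377/610$ and $610/987$. Comparisons with these two
fractions locate the number in an interval of length $1/602070$.
\end{exa}

\section{Register Games}\label{sec-reg}

We now turn to the lower bound. It is easier to work with numbers that stay
constant than with running clocks, so we first introduce games with real
registers.

\begin{defi}
A \emph{register game} is a finite program whose registers range over $[-2,2]$
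and are initially $0$. It has the following instructions.
\begin{itemize}
\item A specified player chooses the next instruction from a given list.
\item A specified player assigns an arbitrary value to a register.
\item Branch on a comparison of a register, or of the difference of two
registers, with a rational constant.
\item Stop with payoff $\infty$ (Player~0 \emph{wins}) or $-\infty$ (she
\emph{loses}).
\item $\pay(x,z)$: stop with payoff $z-x$ if $z>x$, and $-\infty$ otherwise.
\end{itemize}
Infinite plays pay $\infty$. The value $\val\G$ of the game $\G$ is the
supremum of the payoffs that Player~0 can guarantee.
\end{defi}

An assignment $x:=y+a$ with rational $a$ is implemented by letting Player~0
choose the result in a scratch register, testing it, and copying it in the same
way. She loses if a test fails. There is no instruction for adding two
registers.

\begin{exa}\label{ex-walk}
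Let Player~0 move $x$ from $0$ to $2$ in three steps. In each step she chooses
$z$, and Player~1 chooses between $\pay(x,z)$ and $x:=z$. To guarantee a payoff
$r$, she must make every step at least $r$ long. The value is $\frac23$.
\end{exa}

The translation into clocks uses the wrapping technique of \cite{HKPV98}.

\begin{lem}\label{lem-clocks}
For every register game $\G$ with $R$ registers and every $b\in\mathbb{N}$,
there is a timed automaton $\K$ with $R+2$ clocks and
$\sem{\phi_*}^\K=\val\G+b$.
\end{lem}

\begin{proof}
We describe $\K$ as a game in the sense of Example~\ref{ex-formula}. It has the
payoff clock $y_1$, a clock $t$, and a clock $t_x$ for each register $x$. Time
is divided into rounds of length $12$, measured by $t$. The value of $x$ is
represented by resetting $t_x$ at time $9+x$ of each round. Two initial
transitions with delays $9$ and $3$ set this up for $x=0$.

To \emph{wait for} a clock to reach $a$, Player~0 takes an unguarded transition
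with an arbitrary delay. She then takes a transition with delay $0$ that
requires the clock to equal $a$ and resets it. If the delay was wrong, she is
stuck and loses. In an ordinary round she waits once for each $t_x$ to reach
$12$, in an order of her choice, and then for $t$ to reach $12$. The location
records which clocks have been handled. She can always complete the round, and
every way of doing so preserves all registers.

For an assignment to $x$, the specified player opens the round with a
transition that has delay interval $[1,5]$ and resets $t_x$. In this round,
Player~0 waits for $t_x$ to reach $6$ instead of $12$. A delay $d$ thus assigns
the value $d-3$.

Comparisons are guards in an ordinary round. When $t_x$ is reset, we have
$t=9+x$. At this moment $t_y=x-y$ if $t_y$ has already been handled, and
$t_y=x-y+12$ otherwise.

For $\pay(x,z)$, we first test that $z>x$. In the next round Player~0 waits for
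$t_x$, and $y_1$ is reset together with it. She then waits for $t_z$, and a
transition with delay $b$ leads to a $P_2$-location. There $y_1=z-x+b$.

Choices of instructions are transitions with delay $0$, and the payoffs
$\pm\infty$ are locations without successors. Each instruction takes finitely
many transitions, so infinite plays correspond to infinite plays.
\end{proof}

\section{Counter Games}\label{sec-count}

In this section, we simulate $n^k$ steps of a random-access machine by a game
with $k+O(1)$ counters of range $n$. The classical simulation of time by
alternating space \cite{CKS81} gives $O(k)$ counters, which would lose a
constant factor in the exponent of Theorem~\ref{thm-lower}.

\begin{defi}
A \emph{counter game} is a finite program whose counters range over
$\{0,\dots,n-1\}$. The modulus $n=2^\ell$ is not part of the program. An
instruction lets a specified player choose the next instruction, decrements a
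counter modulo $n$, or branches on whether a counter is zero. Player~1 wins if
the play reaches a designated target, and Player~0 wins otherwise.
\end{defi}

With a bounded number of auxiliary counters, a program can clear a counter and
increment it, by $n-1$ decrements. It can then copy, compare, add and halve.
Hence it can compute $\ell$, and read or change the $i$-th bit of a counter
when $i$ is held in another one. It can also let a player choose the value of a
counter in a loop of finite length.

\begin{prop}\label{prop-ram}
Let $k\ge1$ be an integer. Let $B$ be a set of pairs $(\ell,w)$ with
$w\in\{0,\dots,2^\ell-1\}^6$ that is decidable in time $O(2^{k\ell})$ with
words of $O(\ell)$ bits. There is a counter game with $k$ counters and a
bounded number of further ones such that, for all large $\ell$, Player~1 wins
with modulus $2^\ell$ and with $w$ in the first six counters if and only if
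$(\ell,w)\in B$.
\end{prop}

Put $L=(k+1)\ell$ and $T=2^L$. The game will have room for a single number
below $T$. In particular, it cannot hold a time and an address together. We
therefore first reorganise the computation so that all dependencies are local.

\subsection{Read-Once Computations}

\begin{lem}\label{lem-once}
For large $\ell$ and every $w$, there are bit strings $C_0,\dots,C_{T-1}$ of a
common length $\ell^{O(1)}$ with the following properties.
\begin{itemize}
\item $C_0$ is computable from $(\ell,w)$ in time $\ell^{O(1)}$, and $C_x$
consists of zeros for $x\ge T/2$.
\item For $t<T/2$, the string $C_t$ contains an address $A_t$ with $A_t\le t$
or $A_t=T/2+t$. These addresses are pairwise distinct.
\item For $t+1<T/2$, a fixed polynomial-time algorithm computes $C_{t+1}$ from
$C_t$ and $C_{A_t}$.
\item The first bit of $C_{T/2-1}$ is $1$ if and only if $(\ell,w)\in B$.
\end{itemize}
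\end{lem}

\begin{proof}
Store the memory of the machine in a binary tree of depth $O(\ell)$ that
branches on the bits of a memory address. Untouched subtrees are omitted. The
string $C_t$ holds $t$, the processor state, a pointer to the root, a buffer
for one path, and possibly one tree node. A pointer to a node is the index of
the string that holds it. An inner node consists of two pointers, and a leaf of
one word.

To access a memory cell, read the existing nodes on its path into the buffer,
one per step. Then write a fresh copy of the whole path, from the leaf upwards,
one node per step. Each new inner node points to its new child and to its old
child off the path. The nodes that were read are no longer reachable from the
root, so none is read twice. A step that reads nothing uses the address
$T/2+t$.

This takes $2^{k\ell}\ell^{O(1)}$ steps, which is less than $T/2$ for large
$\ell$. The remaining steps repeat the answer.
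\end{proof}

\subsection{Routing the Requests}

Step $t$ makes a \emph{request} for the $L$-bit address $A_t$. For
$0\le h\le L$, a \emph{block of level $h$} is the set of positions in
$\{0,\dots,T-1\}$ with a given prefix of $h$ bits. Take the requests whose
address lies in a block and place them, in order of time, at the first
positions of this block. They fit because the addresses are distinct. Request
$t$ has position $t$ at level $0$ and position $A_t$ at level $L$.

Consider a request at position $x$ of level $h<L$, and let $b$ be its next
address bit, the $(h+1)$-st. Let $d$ be the number of earlier requests in its
block whose next bit is $1-b$. Its position at level $h+1$ is
$x-d+b\,2^{L-h-1}$. We move it there by subtracting $d$ one bit at a time. Its
\emph{route} passes through the cells
\[ \req(h,x),\qquad
   \mov\big(h,b,e,\,x-(d\bmod2^e)\big)\ \text{ for }e=0,\dots,L,\qquad
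   \req(h+1,\,x-d+b\,2^{L-h-1}). \]
The last argument of a cell is its \emph{position}.

\begin{lem}\label{lem-disjoint}
The routes of different requests are disjoint.
\end{lem}

\begin{proof}
This is clear for the $\req$ cells. At the $\mov$ cells of level $h$, a request
stays within its block. So consider two requests in one block with the same
next bit, at positions $x<x'$, with shifts $d$ and $d'$. Then $0\le d'-d<x'-x$.
Since $d\le d'$, we have $(d'\bmod2^e)-(d\bmod2^e)\le d'-d$. Hence
$x-(d\bmod2^e)<x'-(d'\bmod2^e)$.
\end{proof}

We can thus give each cell a unique \emph{intended content}. The $\req$ cells
on the route of request $t$ hold $A_t$, and its $\mov$ cells hold $A_t$ and the
current shift $d$. Each such cell $\alpha$ has an answer cell $\widehat\alpha$
at the same position, which holds $C_{A_t}$. If $h<L$ and $\req(h,x)$ lies on a
route, a cell $\cnt(h,x)$ holds, for $b=0,1$, the number of requests with next
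bit $b$ at the positions up to $x$ of this block. A cell $\conf(x)$ holds
$C_x$. All other cells are empty. The contents obey the following rules.
\begin{enumerate}
\item The cells $\conf(0)$ and $\conf(x)$ for $x\ge T/2$ need no premises. For
$t<T/2$, $\conf(t)$ gives $\req(0,t)$. For $t+1<T/2$, $\conf(t)$ and
$\widehat\req(0,t)$ give $\conf(t+1)$.
\item For $h<L$, the cells $\req(h,x)$ and $\cnt(h,x-1)$ give $\cnt(h,x)$. The
second premise is omitted if $x$ is the first position of its block.
\item The content of a $\req$ or $\mov$ cell $\alpha$ of level $h<L$ determines
the next cell $\beta$ of the route. It gives the content of $\beta$, together
with $\cnt(h,x)$ if $\alpha=\req(h,x)$. Moreover, $\alpha$ and $\widehat\beta$
give $\widehat\alpha$.
\item The cells $\req(L,x)$ and $\conf(x)$ give $\widehat\req(L,x)$.
\end{enumerate}

\begin{lem}\label{lem-derive}
Starting with all cells empty, these rules derive exactly the intended contents.
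\end{lem}

\begin{proof}
Applied to intended contents, each rule yields an intended content. Conversely,
suppose that $\conf(0),\dots,\conf(t)$ and all cells belonging to earlier
requests have been derived. Rules 1--3 derive the route of request $t$ and its
$\cnt$ cells, because the preceding position in a block belongs to an earlier
request. The cell $\conf(A_t)$ is available since $A_t\le t$ or $A_t\ge T/2$.
Rules 4 and 3 carry its content back along the route. If $t+1<T/2$, Rule~1 then
derives $\conf(t+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-ram}]
Pad all contents to one length $\ell^{O(1)}$. A cell at position $x$ is the
conclusion of boundedly many rule instances. Each has at most two premises, at
positions of the form $x$ or $x\pm2^e$. Fix a one-tape Turing machine that
receives $\ell$, $w$, $x$, a rule instance, contents for its premises, an index
$i$ and a bit $\sigma$. It checks, in time $\ell^{O(1)}$, that the rule applies
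and yields a content whose $i$-th bit is $\sigma$.

In the game, Player~1 \emph{asserts} that some cell is non-empty and has $i$-th
bit $\sigma$. He starts by asserting that the first bit of $\conf(T/2-1)$ is
$1$. He must name a rule instance for the cell, and Player~0 has two options.
\begin{itemize}
\item She picks a premise, and he must assert a value for its first bit.
\item She contests the run of the Turing machine. Starting from the accepting
entry of its computation table, he repeatedly states the three entries of the
preceding row that produce the current one, and she picks one of them. An entry
of the first row is checked directly, unless it is a bit of a premise. In that
case it becomes his next assertion.
\end{itemize}
He reaches the target when a direct check succeeds. A failed check leads to an
endless loop.

By induction on the derivation in Lemma~\ref{lem-derive}, he wins from every
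true assertion. By induction on the number of moves that he needs, he wins only
from true ones. Indeed, the first option ensures that all premises are
non-empty, and the second that the Turing machine accepts their contents.

The game stores $w$ in six counters and the position $x$ in $k+1$ counters. It
changes $x$ only by adding $\pm2^e$, which is done in place, bit by bit.
Everything else is the name of a cell or rule without its position, an index
into a content or the table, or work space for these indices. This takes
$O(\log\ell)$ bits. For large $\ell$, it fits on a binary tape held in two
counters. The bit operations need a bounded number of auxiliary counters.
\end{proof}

\section{Games with a Prescribed Value}\label{sec-value}

This section contains the central construction. It spends one register on each
counter.

\begin{prop}\label{prop-value}
Let $\theta\in(0,1)$ be irrational with $\omega(\theta)=2$ and
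$\tau=\tau(\theta)<\infty$. Then $\theta$ is the value of a register game with
$\lceil2\tau\rceil$ registers and a bounded number of further ones.
\end{prop}

\subsection{Measuring with Multiples of $\theta$}

Choose a rational $\eta\in(0,1)$ with $(2+\eta)(\tau+\eta)\le2\tau+1$, and an
approximator for $\theta$ that runs in time $O(n^{\tau+\eta})$. For $n=2^\ell$,
put $N=128n$.

\begin{defi}
Let $s\in[-1,1]$ be a multiple of $1/N$. A pair of integers $0\le m,j<n^2$ is
\emph{good for $s$} if $1\le m\le n^{1+\eta}$ and
\[ \Big|m\tilde\theta-j-\Big(s-\frac1{2N}\Big)\Big|\le\frac1{4N}, \]
where $\tilde\theta$ is the output of the approximator on input $8Nm$.
\end{defi}

\begin{lem}\label{lem-good}
Every good pair satisfies $s-1/N\le m\theta-j\le s$. For large $n$, every $s$
has a good pair. Goodness is decidable in time $O(n^{\lceil2\tau\rceil+2})$.
\end{lem}

\begin{proof}
The first statement follows from $|m\theta-m\tilde\theta|\le1/(8N)$. The last
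follows from $8Nm=O(n^{2+\eta})$ and the choice of $\eta$.

Since $\omega(\theta)=2$, the denominators of the convergents satisfy
$q_{i+1}\le q_i^{1+o(1)}$. For large $n$, there is thus a convergent $p/q$ with
$16N\le q\le n^{1+\eta}$. For $1\le m\le q$, the number $m\theta$ is within
$1/q$ of $mp/q$. Modulo $1$, the numbers $mp/q$ run through all multiples of
$1/q$. So for some such $m$ and some integer $j$, the number $m\theta-j$ is
within $3/(2q)\le1/(8N)$ of $s-1/(2N)$. Then $0\le j\le m+2<n^2$ for large $n$,
and the pair is good.
\end{proof}

For large $n$, each of $(s+1)N$, $m$ and $j$ fits into two counters.
Proposition~\ref{prop-ram}, with $k=\lceil2\tau\rceil+2$, gives a counter game
$\mathcal D$ that Player~1 wins exactly when $(m,j)$ is \emph{not} good for
$s$. Fix $n_0=2^{\ell_0}$ such that this and Lemma~\ref{lem-good} hold for all
$n=2^\ell\ge n_0$.

\subsection{The Game}

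The game $\G$ has registers $x,y,u,v,\delta$, a register $x_c$ for each counter
$c$, and a bounded number of scratch registers. Its purpose is to examine the
inequality $y-x\ge v-u$ for $x,y,u,v\in[0,1]$. It starts with $0-0\ge0-0$.

At certain points Player~0 \emph{claims} an inequality $a'-a\ge b'-b$, where
the four terms are registers or constants with values in $[0,1]$. Its
\emph{error} is $(b'-b)-(a'-a)$. Player~1 may accept the claim, and the program
continues. He may also \emph{challenge} it. Then $(x,y,u,v):=(a,a',b,b')$, and
the program restarts at line~1 below. Missing terms in a claim are $0$, and to
claim an equation is to claim both inequalities. Player~0 loses if a number
that she chooses for a claim lies outside $[0,1]$.

The main program is as follows.
\begin{enumerate}
\item Player~0 loses if $y-x<s<v-u$ for some multiple $s\in[-1,1]$ of
$1/(16n_0)$. This is a finite sequence of comparisons.
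\item Set $\delta:=1$ and all $x_c:=0$. Repeat the following at least $\ell_0$
times, and then as long as Player~1 wishes: Player~0 chooses $z$ and claims
$\delta-z=z$, and $\delta:=z$. Let $\ell$ be the number of repetitions. From
now on the counters work modulo $n=2^\ell$.
\item Player~1 chooses, in the counters, a multiple $s\in[-1,1]$ of $1/N$.
Player~0 may then replace $(x,y,s)$ by $(v,u,-s)$.
\item Player~0 chooses $m,j<n^2$ in the counters. Player~1 may \emph{dispute}
the pair. In that case $\mathcal D$ is played, and she loses if he reaches its
target.
\item Player~0 makes $m$ forward steps and $j$ backward steps, in an order of
her choice. In a forward step she chooses $z$, and Player~1 chooses between
$\pay(x,z)$ and $x:=z$. A backward step is $x:=x-1$.
\item Player~0 wins if $x\le y$, and loses otherwise.
\end{enumerate}

It remains to implement the counter instructions in lines 3--5. The intention
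is that $\delta=1/n$ and $x_c=c/n$, where $c$ also denotes the value of the
counter.

\textbf{Zero test.} Player~0 claims either $x_c\le0$ or $x_c\ge\delta$, and the
program branches accordingly.

\textbf{Decrement.} Perform a zero test, and set $x_c:=1$ in the zero branch.
Then Player~0 chooses $z$ and claims $x_c-z=\delta$, and $x_c:=z$. Player~1 may
now call for an audit.

\textbf{Audit.} To \emph{double} a register $a$, Player~0 chooses $z$ and
claims $z-a=a$, and $a:=z$. While $\delta\le\frac34$, subtract $\frac12$ from
$x_c$ if $x_c\ge\frac12$, and then double both $x_c$ and $\delta$. When the
loop ends, Player~0 wins if $x_c=0$, and loses otherwise.

Apart from $\mathcal D$, the program uses a bounded number of counters. So the
number of registers is as stated in Proposition~\ref{prop-value}.

\subsection{The Value}

\begin{lem}\label{lem-honest}
$\val\G\ge\theta$.
\end{lem}

\begin{proof}
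Player~0 makes only true claims. Thus $y-x\ge v-u$ holds at every restart, and
she passes line~1. She halves exactly, so that $\delta=1/n$, and she keeps
$x_c=c/n$. An audit then doubles $c/n$ modulo $1$ exactly $\ell$ times, and she
wins it.

In line~3, either $y-x\ge s$ or $u-v\ge-s$. So she can arrange that $y-x\ge s$.
In line~4 she chooses a good pair, and in a dispute she avoids the target
forever.

In line~5 her forward steps have length exactly $\theta$. While steps of both
kinds remain, she steps backwards if and only if $x\ge0$, which keeps $x$ in
$[-1,1]$. Afterwards $x$ moves monotonically to its final value. This is its
initial value plus $m\theta-j$, so by Lemma~\ref{lem-good} it lies in $[-2,y]$.
Hence $x$ stays in range, and she wins in line~6. Every play pays $\theta$ or
$\infty$, including the plays with infinitely many restarts.
\end{proof}

For the other direction, say that Player~1 \emph{refutes} a position if he can
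force a finite play with payoff below $\theta$. For $n=2^\ell\ge n_0$, consider
the statement
\begin{quote}
$(H_n)$\quad Player~1 refutes every position at line~1 with
$x,y,u,v\in[0,1]$ and $(v-u)-(y-x)>1/(16n)$.
\end{quote}
The audit ensures that this precision, of order $1/n$, is enough for counters
of range $n$, however long they are used.

\begin{lem}\label{lem-faithful}
Assume $(H_n)$ for $n=2^\ell$. Player~1 can end line~2 after $\ell$ repetitions
and ensure that every later counter instruction is executed correctly modulo
$n$, unless the play reaches a position that he refutes.
\end{lem}

\begin{proof}
Let $\epsilon=1/(16n)$. Player~1 challenges exactly the claims with error above
$\epsilon$, and these he refutes by $(H_n)$. So assume that no claim has a
larger error. In line~2, each repetition halves the deviation of $\delta$ from
its intended value and adds at most $\epsilon/2$. Hence
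$|\delta-1/n|\le\epsilon$.

Consider an audit. After $i\le\ell$ iterations, $\delta$ differs from $2^i/n$
by less than $2^{i+1}\epsilon\le\frac18$. So the loop runs exactly $\ell$
times. Each iteration doubles $x_c$ modulo $1$, up to an error of at most
$\epsilon$. If $\xi$ is the initial value of $x_c$, its final value is
therefore congruent to $n\xi+E$ with $|E|<n\epsilon$. Thus Player~0 loses the
audit unless $\xi$ is within $\epsilon$ of a multiple of $1/n$.

Player~1 maintains the invariant $|x_c-c/n|\le\epsilon$ for all counters. Under
this invariant, the wrong claim in a zero test has error at least
$1/n-2\epsilon>\epsilon$, so zero tests are correct. After a decrement with
correct result $c'$, we have $|x_c-c'/n|\le3\epsilon$. All other multiples of
$1/n$ are then at distance at least $13\epsilon$. So either the invariant holds
again, or he calls for an audit and wins it.
\end{proof}

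\begin{lem}\label{lem-induction}
$(H_n)$ holds for all $n=2^\ell\ge n_0$.
\end{lem}

\begin{proof}
Line~1 gives $(H_{n_0})$. Assume $(H_n)$, and let
$(v-u)-(y-x)>1/(32n)=4/N$. Player~1 plays as in Lemma~\ref{lem-faithful}, so we
may assume that the counters work correctly. He chooses a multiple $s$ of $1/N$
with
\[ y-x+\frac1N<s<v-u-\frac1N . \]
Whether or not Player~0 makes the replacement in line~3, afterwards
$y-x<s-1/N$. If her pair is not good, he wins the dispute. Otherwise
$y-x<m\theta-j$ by Lemma~\ref{lem-good}. If one of her forward steps is shorter
than $\theta$, he chooses $\pay$ there. If none is, the final value of $x$
exceeds $y$, and she loses in line~6. All these plays are finite, which proves
$(H_{2n})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-value}]
By Lemma~\ref{lem-honest}, it remains to show that $\val\G\le r$ for every
$r>\theta$. Take $n=2^\ell\ge n_0$ with $1/N<r-\theta$. By
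Lemmas~\ref{lem-faithful} and~\ref{lem-induction}, Player~1 can enforce correct
counters modulo $n$ from the initial position, or else obtain a payoff below
$\theta$. He chooses $s=0$. After line~3 we have $x=y=0$, and Player~0 must
choose a good pair. If all her forward steps have length at least $r$, then,
since $m\ge1$, the final value of $x$ is at least
\[ mr-j=(m\theta-j)+m(r-\theta)\ge-\frac1N+(r-\theta)>0, \]
and she loses. Otherwise he chooses $\pay$ at a step shorter than $r$.
\end{proof}

\section{Hard Numbers}\label{sec-hard}

The last ingredient is a number of irrationality exponent $2$ that is hard at
every large precision. We apply the cancellation argument for almost-everywhere
hierarchy theorems (see \cite{GHS91}) to continued fractions.

\begin{lem}\label{lem-hard}
For every integer $k\ge1$, there is $\theta=[0;a_1,a_2,\dots]$ with all
$a_i\in\{1,2\}$ and $\tau(\theta)\le k+1$ such that every approximator for
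$\theta$ takes more than $n^k$ steps for all but finitely many $n$.
\end{lem}

\begin{proof}
Enumerate all programs, together with their word lengths, so that the $e$-th
has size $O(e)$ and words of $O(e\log n)$ bits. At stage $i\ge0$ we know
$a_1,\dots,a_i$ and choose $a_{i+1}$. Put
\[ f_i(t)=\frac{p_it+p_{i-1}}{q_it+q_{i-1}}, \]
where $p_i/q_i$ are the convergents, $p_{-1}=1$ and $q_{-1}=0$. Whatever is
chosen later, $\theta=f_i(t)$ with $1<t<2$ if $a_{i+1}=1$, and with $t>\frac73$
if $a_{i+1}=2$. The function $f_i$ is monotone for $t>0$, and
\[ \big|f_i(2)-f_i(\tfrac73)\big|
   =\frac{1/3}{(2q_i+q_{i-1})(\frac73q_i+q_{i-1})}\ge\frac1{30q_i^2}. \]
Given $n\ge60q_i^2$ and a fraction $r$, we can thus ensure $|\theta-r|>1/n$. We
choose $a_{i+1}$ so that the midpoint of $f_i(2)$ and $f_i(\frac73)$ separates
$\theta$ from $r$.

At stage $i$, run each uncancelled program $e\le i$ for $n^k$ steps on each
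$n\in[60q_i^2,540q_i^2]$. If some run returns a fraction, take the least such
$e$ and one such run. Choose $a_{i+1}$ to make its output wrong, and cancel
$e$. Otherwise put $a_{i+1}=1$.

Since $q_{i+1}\le3q_i$, these ranges cover all $n\ge60$. Suppose that an
approximator $e$ for $\theta$ halts within $n^k$ steps for infinitely many $n$.
Then infinitely many stages cancel a new program of index at most $e$, because
$e$ itself is correct and is never cancelled. This is impossible.

To approximate $\theta$ within $1/n$, carry out the stages until $q_i^2\ge n$,
and output $p_i/q_i$. There are $O(\log n)$ stages, and all simulated inputs
are $O(n)$. The simulated words have $O(\log^2n)$ bits. With the memory kept in
a balanced search tree, a simulated step takes polylogarithmic time. The total
time is $n^{k+1}(\log n)^{O(1)}$.
\end{proof}

\section{Conclusions and Future Work}

We can now assemble the proofs of the theorems in Section~\ref{sec-def}.
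Theorem~\ref{thm-upper} is Lemma~\ref{lem-compare} combined with
Lemma~\ref{lem-farey} for $a=M+1$. The integer $\lfloor\theta\rfloor$ is found
beforehand by comparisons with integers. For $\omega(\theta)=2$, the same
lemmas give $\tau(\theta)\le(M+1)/2$ for alternation-free formulae and
$\tau(\theta)\le M+\frac12$ in general. This is part~2 of
Theorem~\ref{thm-vars}. For part~1, apply Proposition~\ref{prop-value} to the
fractional part of $|\theta|$, and Lemma~\ref{lem-clocks} with
$b=\lfloor|\theta|\rfloor$. If $\theta<0$, negate the formula.

For Theorem~\ref{thm-lower}, put $c=c_0+4$ and
$k=\lfloor(M-c_0)/2\rfloor-1$. For $M\ge c$, we have $k\ge1$ and
$k\ge(M-c)/2$. The number given by Lemma~\ref{lem-hard} has bounded partial
quotients and hence irrationality exponent $2$. As just shown, it is the value
of $\phi_*$ on a timed automaton with at most $2(k+1)+c_0\le M$ clocks. Adding
unused clocks gives $\K_M$.

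The same numbers show that the exponent $M+1$ in Lemma~\ref{lem-compare} is
optimal up to an additive constant, and that more variables define more values.

\begin{cor}
There is an absolute constant $c'$ such that the following holds for all
$M\ge c'+2$.
\begin{enumerate}
\item No algorithm compares $\sem{\phi_*}^{\K_M}$ with all $p/q\in[0,1]$ in
time $O(q^{M-c'})$.
\item Some value of $\phi_*$ on a timed automaton with $M+c'$ clocks is not the
value of any alternation-free formula on an initialised system with $M$
variables.
\item Some value of $\phi_*$ on a timed automaton with $2M+c'$ clocks is not
the value of any formula on an initialised system with $M$ variables.
\end{enumerate}
\end{cor}

\begin{proof}
Take an integer $c'\ge c_0+6$. An algorithm as in part~1 would give, by
Lemma~\ref{lem-farey}, an approximator running in time $n^{(M-c')/2+o(1)}$.
This contradicts Theorem~\ref{thm-lower}. The number of Lemma~\ref{lem-hard}
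satisfies $k\le\tau(\theta)\le k+1$. Theorem~\ref{thm-vars} gives part~2 with
$k=\lfloor M/2\rfloor+2$, and part~3 with $k=M+1$.
\end{proof}

Three questions remain. First, if the value has irrationality exponent above
$2$, our algorithm attains the exponent $(M+1)/2$ only along an infinite
sequence of precisions. We do not know whether $M/2+O(1)$ is then possible at
all precisions. Second, for formulae with alternation and values of
irrationality exponent $2$, the worst-case time exponent lies between
$M/2-O(1)$ and $M+\frac12$. An almost linear algorithm for parity games with a
fixed number of priorities would close this gap. Third, we have not optimised
the additive constants, so the lower bound says nothing about systems with very
few variables. It would be interesting to know the exact exponent for such
systems, and whether every single additional variable defines new values.

\end{document}
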